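# Does regularization help? Sharp minimax constants for semi-discrete optimal transport maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal transport map onto a finitely supported measure can be estimated from samples with squared $L^2$ risk of order $n^{-1/2}$. Both the entropic estimator and the unregularized one achieve this rate, so the rate cannot say which is better. We determine the exact constants as $n\to\infty$, for a source with a continuous positive density on a compact convex set and a target with a fixed finite support. The local minimax risk is asymptotic to $C_\star n^{-1/2}$ for an explicit $C_\star$. The unregularized estimator is too large by a factor of exactly $\sqrt2$, in every dimension and geometry. Well-tuned entropic regularization always reduces this factor, but no choice of potentials and regularization brings it down to one. For two atoms it comes within $0.12\%$ of the optimum; for three it can be arbitrarily close to $\sqrt2$. The optimum is attained, without tuning, by averaging the unregularized maps of all minibatches containing half of the data.

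## 1 Introduction

Let $P$ and $Q$ be compactly supported probability measures on $\mathbb R^d$, with $P$ absolutely continuous, and let $T_0$ be the map that pushes $P$ to $Q$ at least quadratic cost. We wish to estimate $T_0$ from $n$ independent observations of each measure. When $T_0$ is smooth, the achievable rates deteriorate with the dimension [HR21, MBNW24].

Pooladian, Divol and Niles-Weed [PDN23] found a different picture when $Q$ has finitely many atoms, so that $T_0$ is piecewise constant. They proved that the entropic estimator $\hat T_\varepsilon$ of [PN21] satisfies
$$\mathbb E\|\hat T_\varepsilon-T_0\|_{L^2(P)}^2\lesssim \varepsilon+(n\varepsilon)^{-1},$$
and that the resulting rate $n^{-1/2}$, reached at $\varepsilon\asymp n^{-1/2}$, is minimax. This looks like a bias–variance trade-off. Yet estimators with no regularization have the same rate [SGK24a, GGVW25]. Is $\varepsilon\asymp n^{-1/2}$ a real optimum, and is the entropic map then the best possible estimator?

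There is a reason to expect something at this scale. Sampling moves each discontinuity of $T_0$ by a roughly Gaussian amount of order $n^{-1/2}$. Regularization replaces each jump by a logistic ramp of width $\varepsilon$. When the two lengths agree, the ramp can express our uncertainty about where the jump lies. We show that it does, and that its logistic shape and its single width parameter keep it from being optimal.

### Main contributions

All results are asymptotic in $n$, with the dimension and the atoms fixed, for a source with a continuous positive density on a compact convex set.

1. We compute the limit $R(\tau)$ of $\sqrt n$ times the risk of $\hat T_\varepsilon$ when $\sqrt n\,\varepsilon\to\tau$. It has a unique minimizer, which is strictly positive (Theorem 3.1).
2. We find the local minimax constant for three classes of estimators. It is $C_\star$ for arbitrary maps, $\min R$ for entropic maps, and $\sqrt2\,C_\star$ for optimal transport maps onto the atoms (Theorem 4.1).
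3. We show that $\min R/C_\star$ lies in $[\kappa,\sqrt2)$ for a universal $\kappa\in(1,1.0012)$, and that both endpoints are sharp (Theorem 4.3).
4. We prove that averaging over half-size minibatches attains $C_\star$, and that $B$ random such batches attain $(1+1/B)\,C_\star$ (Theorem 4.4). We also give a data-driven optimal $\varepsilon$, and a modification of the entropic estimator that attains $C_\star$ (Proposition 4.6).

These gains concern the squared loss. For the $L^1$ loss, the unregularized estimator already has the optimal constant (Proposition 4.2).

### Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For $v\in\mathbb R^J$, set $\partial_{jk}v=v_j-v_k$. The vectors with zero sum form the subspace $\mathbf 1^\perp$, and $A^+$ is the pseudoinverse of $A$. A measure on the atoms $y_1,\dots,y_J$ is identified with its weight vector, and $e(y_j)$ is the $j$th basis vector. The independent variables $Z$ and $\mathsf L$ are standard normal and standard logistic, with distribution functions $\Phi$ and $\Lambda(z)=1/(1+e^{-z})$. Recall that $\mathbb E|\mathsf L|=2\log2$, and that $\mathbb E|\mathsf L-\mathsf L'|=2$ for an independent copy $\mathsf L'$. Constants $c,C>0$ may depend on $(P,Q)$.

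## 2 Background

### 2.1 Semi-discrete optimal transport

A potential $\psi\in\mathbb R^J$ defines the Laguerre cells
$$L_j(\psi)=\{x:\langle x,y_j\rangle-\psi_j>\langle x,y_k\rangle-\psi_k\text{ for all }k\ne j\},$$
which partition $\mathbb R^d$ up to a null set. Let $T_\psi$ equal $y_j$ on $L_j(\psi)$, and put $m_\mu(\psi)=(\mu(L_j(\psi)))_j$. If $\mu$ has a compactly supported density and $\nu$ is carried by the atoms, then $m_\mu(\psi)=\nu$ has a solution in $\mathbf 1^\perp$, and $T_\psi$ is the optimal map from $\mu$ to $\nu$ [AHA98].

### 2.2 Entropic maps

For $\varepsilon>0$ define
$$s_j(x;\psi,\varepsilon)=\frac{e^{(\langle x,y_j\rangle-\psi_j)/\varepsilon}}{\sum_ke^{(\langle x,y_k\rangle-\psi_k)/\varepsilon}},\qquad T_{\psi,\varepsilon}(x)=\sum_js_j(x;\psi,\varepsilon)\,y_j,$$
and let $T_{\psi,0}=T_\psi$. We observe independent samples $X_1,\dots,X_n$ from the source and $Y_1,\dots,Y_n$ from the target. Let $P_n$ be the empirical measure of the first, and $\hat q$ the empirical weights of the second. Set
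$$\mathcal K_\varepsilon(\psi)=\frac1n\sum_i\varepsilon\log\sum_je^{(\langle X_i,y_j\rangle-\psi_j)/\varepsilon}+\langle\psi,\hat q\rangle,$$
with the log-sum-exp read as a maximum when $\varepsilon=0$. Let $\hat\psi_\varepsilon\in\mathbf 1^\perp$ be the minimizer of least norm, and let $\hat T_\varepsilon=T_{\hat\psi_\varepsilon,\varepsilon}$. For $\varepsilon>0$ this is the estimator of [PDN23], computed by Sinkhorn's algorithm; the factors $\hat q_j$ have been absorbed into the potential. If some atom is unobserved we set $\hat\psi_\varepsilon=0$. That event has exponentially small probability, so the convention does not affect any limit below.

Let $G\in\mathbb R^J$ have independent centered Gumbel coordinates, so that each $\partial_{jk}G$ is standard logistic. The classical logit identities [McF74] read
$$T_{\psi,\varepsilon}=\mathbb E_G\,T_{\psi-\varepsilon G},\qquad \mathcal K_\varepsilon(\psi)=\mathbb E_G\,\mathcal K_0(\psi-\varepsilon G).\tag{1}$$
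More precisely, $s_j(x;\psi,\varepsilon)$ is the probability that $x\in L_j(\psi-\varepsilon G)$.

### 2.3 Related work

The lower bounds in [PDN23, GGVW25] identify the rate $n^{-1/2}$ but not its constant. Estimators built from unregularized empirical potentials are also studied in [CPP26]. The population bias of semi-discrete entropic transport is analyzed in [ANS22, Del22, SGK24b], and its link with discrete choice models in [TSK23].

Two works are closest to ours. For known $P$, Sadhu, Goldfeld and Kato [SGK24a] derive the limit law and moments of the error of the unregularized map; see also [dBGL24] for the potentials. Jeon [Jeo26] proves a two-sample central limit theorem for the unregularized potentials of a smooth log-concave source, with the covariance $\Gamma$ used below. He uses it to find the Gaussian boundary layer and the Wasserstein error of the expected plan of batches drawn from the population. Thus the case $\tau=0$ of Theorem 3.1 is essentially known. To our knowledge, the sharp lower bounds, the exact risk for $\tau>0$, and the efficiency results are new.

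Several tools are borrowed. The graph Laplacian below is the usual Hessian of semi-discrete transport [KMT19]. Our linearization uses the convexity method of [HP93], and our lower bound follows the Bayesian route to the Hájek–Le Cam theorem [vdV98]. The scalar risk that emerges is a continuous ranked probability score [GR07]. That resampling smooths an indicator into a Gaussian distribution function, and that half-sampling imitates the bootstrap, are known from the study of bagging [BY02, FH07]. Minibatch transport is studied as a computational device in [FZF+20].

## 3 Exact risk of the entropic estimator

Throughout we assume the following. Only the continuity of the density is added to the hypotheses of [PDN23].

**(A)** $P$ has compact convex support $\Omega$, and a density $p$ that is continuous and positive on $\Omega$.

**(B)** $Q=\sum_{j=1}^Jq_j\delta_{y_j}$, with $J\ge2$ distinct atoms and all $q_j>0$.

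Write $T_0=T_{\psi_0}$ with $\psi_0\in\mathbf 1^\perp$, and $g_j(x)=\langle x,y_j\rangle-\psi_{0,j}$. The face between cells $j$ and $k$ is $F_{jk}=\{x\in\Omega:g_j(x)=g_k(x)=\max_lg_l(x)\}$. Define
$$w_{jk}=\frac1{|y_j-y_k|}\int_{F_{jk}}p\,d\mathcal H^{d-1},\qquad a_{jk}=|y_j-y_k|^2\,w_{jk}.$$
Let $H$ be the symmetric matrix with $v^\top Hv=\sum_{j<k}w_{jk}(\partial_{jk}v)^2$. It is positive definite on $\mathbf 1^\perp$ by Lemma A.2. Put
$$\Sigma=\operatorname{diag}(q)-qq^\top,\qquad\Gamma=2H^+\Sigma H^+,\qquad W\sim\mathcal N(0,\Gamma),$$
and let $\sigma_{jk}>0$ be the standard deviation of $\partial_{jk}W$. Our results are expressed through
$$C_\star=\frac1{\sqrt\pi}\sum_{j<k}a_{jk}\sigma_{jk},\qquad R(\tau)=\sum_{j<k}a_{jk}\,r(\sigma_{jk},\tau),\qquad r(\sigma,\tau)=\mathbb E|\sigma Z-\tau\mathsf L|-\tau.$$

We need limits that hold locally uniformly. Let $\mathcal U_\delta$ be the set of pairs of probability measures $(\mu,\nu)$ such that $\mu$ has a continuous density on $\Omega$ uniformly within $\delta$ of $p$, and $\nu$ is carried by the same atoms with $|\nu-q|\le\delta$. Write $\psi^*\in\mathbf 1^\perp$ for the potential of such a pair. In a *converging sequence*, the data at stage $n$ come from some $(\mu,\nu)\in\mathcal U_{\delta_n}$, where $\delta_n\to0$. We write $\operatorname{Risk}(\hat T)=\ell$ if
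$$\sqrt n\,\mathbb E\|\hat T-T_{\psi^*}\|_\mu^2\to\ell$$
along every converging sequence. This includes the constant sequence $(P,Q)$.

**Theorem 3.1.** *Assume (A) and (B). Let $\varepsilon_n\ge0$, possibly depending on the data, satisfy $\sqrt n\,\varepsilon_n\to\tau\in[0,\infty)$ in probability and $n\,\mathbb E\varepsilon_n^2=O(1)$ along every converging sequence. Then*
$$\operatorname{Risk}(\hat T_{\varepsilon_n})=R(\tau).$$
*The function $R$ is strictly convex, satisfies $R(0)=\sqrt2\,C_\star$, and has a unique minimizer $\tau_\star>0$. If instead $\varepsilon_n$ is deterministic and $\sqrt n\,\varepsilon_n\to\infty$, then $\operatorname{Risk}(\hat T_{\varepsilon_n})=\infty$.*

So $n^{-1/2}$ is the true optimal order of $\varepsilon$. A larger order loses the rate, and a smaller one loses a constant factor.

**Example 3.2 (collinear atoms).** Suppose the atoms lie in order on a line, and let $u_j=q_1+\dots+q_j$. Only consecutive cells share a face. Summing the first $j$ coordinates of $HW\sim\mathcal N(0,2\Sigma)$ gives $w_{j,j+1}\sigma_{j,j+1}=\sqrt{2u_j(1-u_j)}$. Hence
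$$C_\star=\sqrt{2/\pi}\,\sum_{j<J}|y_{j+1}-y_j|^2\sqrt{u_j(1-u_j)},$$
whatever the source.

Theorem 3.1 rests on two propositions. The first says that regularization at the critical scale does not move the potentials to first order. Define the centered, bounded, i.i.d. vectors
$$\zeta_i=H^+\big(e(T_{\psi^*}(X_i))-e(Y_i)\big),\qquad W_n=n^{-1/2}\sum_i\zeta_i.$$
Along a converging sequence their covariance tends to $\Gamma$, so $W_n\Rightarrow W$.

**Proposition 3.3.** *Along a converging sequence, suppose that $n\,\mathbb E\varepsilon_n^2=O(1)$. Then*
$$\sqrt n(\hat\psi_{\varepsilon_n}-\psi^*)=W_n+o_{\mathbb P}(1),\qquad n\,\mathbb E\big(|\hat\psi_{\varepsilon_n}-\psi^*|\wedge1\big)^2=O(1).$$

The proof is in Appendix B. The second proposition computes the risk of an average of Laguerre maps. By Lemma A.2, the *squared* distance between two nearby Laguerre maps is, to first order, the seminorm
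$$N(v)=\sum_{j<k}a_{jk}|\partial_{jk}v|$$
of the difference of their potentials. Note that $\mathbb EN(W)=\sqrt2\,C_\star$.

**Proposition 3.4.** *Let $\Psi,\Psi'$ be random potentials that are i.i.d. given the data. Along a converging sequence, suppose that $\sqrt n(\Psi-\psi^*,\Psi'-\psi^*)\Rightarrow(U,U')$ and $n\,\mathbb E(|\Psi-\psi^*|\wedge1)^2=O(1)$. Let $\hat T$ be the average of $B$ conditionally independent copies of $T_\Psi$, or its conditional mean if $B=\infty$. Then*
$$\sqrt n\,\mathbb E\|\hat T-T_{\psi^*}\|_\mu^2\to\mathbb EN(U)-\tfrac12\big(1-\tfrac1B\big)\,\mathbb EN(U-U').$$

*Proof.* The bias–variance decomposition, applied conditionally on the data, gives
$$\mathbb E\|\hat T-T_{\psi^*}\|_\mu^2=\mathbb E\|T_\Psi-T_{\psi^*}\|_\mu^2-\tfrac12\big(1-\tfrac1B\big)\,\mathbb E\|T_\Psi-T_{\Psi'}\|_\mu^2.\tag{2}$$
After multiplication by $\sqrt n$, the two squared norms on the right converge in law to $N(U)$ and $N(U-U')$, by Lemma A.2(b). They have bounded second moments by Lemma A.2(a), so their means converge too. ∎

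### Proof of Theorem 3.1

By (1), $\hat T_{\varepsilon_n}$ is the conditional mean of $T_\Psi$ for $\Psi=\hat\psi_{\varepsilon_n}-\varepsilon_nG$. Proposition 3.3 lets us apply Proposition 3.4 with $U=W-\tau G$ and $U'=W-\tau G'$, where $W,G,G'$ are independent. The limit is
$$\sum_{j<k}a_{jk}\Big(\mathbb E|\sigma_{jk}Z-\tau\mathsf L|-\tfrac\tau2\,\mathbb E|\mathsf L-\mathsf L'|\Big)=R(\tau).$$
For $\sigma>0$, the function $z\mapsto\mathbb E|\sigma Z-z|$ is smooth, even and strictly convex. Thus $r(\sigma,\cdot)$ is strictly convex, with derivative $-1$ at zero. Jensen's inequality gives
$$r(\sigma,\tau)\ge(2\log2-1)\,\tau,\qquad r(\sigma,\tau)\ge\sigma\sqrt{2/\pi}-\tau.\tag{3}$$
The first bound shows that $R$ tends to infinity, so it has a unique minimizer, which is positive. The last assertion of the theorem follows from Lemma A.2(d). ∎

## 4 Comparing against the best estimator

### 4.1 Sharp minimax constants

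For a class $\mathcal S$ of maps, consider
$$\sqrt n\,\inf_{\hat T}\sup_{(\mu,\nu)\in\mathcal U_\delta}\mathbb E\|\hat T-T_{\psi^*}\|_\mu^2,$$
where the infimum runs over all estimators, possibly randomized, with values in $\mathcal S$. If the lower and upper limits in $n$ tend to a common value as $\delta\downarrow0$, we call it $\mathcal M(\mathcal S)$. We compare
$$\mathcal S_{\rm OT}=\{T_\psi:\psi\in\mathbb R^J\},\qquad\mathcal S_{\rm ent}=\{T_{\psi,\varepsilon}:\psi\in\mathbb R^J,\ \varepsilon\ge0\},\qquad\mathcal S_{\rm all}=L^2(P;\mathbb R^d).$$
An estimator in $\mathcal S_{\rm ent}$ may choose both $\psi$ and $\varepsilon$ from the data in any way.

**Theorem 4.1.** *Under (A) and (B),*
$$\mathcal M(\mathcal S_{\rm all})=C_\star,\qquad\mathcal M(\mathcal S_{\rm ent})=R(\tau_\star),\qquad\mathcal M(\mathcal S_{\rm OT})=\sqrt2\,C_\star.$$

We call an estimator *efficient* if $\operatorname{Risk}(\hat T)=C_\star$. The theorem shows that the inefficiency of $\hat T_0$ cannot be repaired by estimating the potentials better. One has to give up having a sharp jump. This conclusion depends on the loss.

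**Proposition 4.2.** *Under (A) and (B), replace the squared $L^2(\mu)$ loss by the $L^1(\mu)$ loss. Then $\mathcal M(\mathcal S_{\rm all})=\sqrt{2/\pi}\sum_{j<k}|y_j-y_k|\,w_{jk}\sigma_{jk}$, and $\hat T_0$ attains it.*

Both statements are proved in Appendix C.

### 4.2 The entropic estimator is never efficient

Let $t_\star$ minimize $r(1,\cdot)$, and put $\kappa=\sqrt\pi\,r(1,t_\star)$. Weight the pairs $j<k$ proportionally to $a_{jk}$. Let $\bar\sigma$ be the weighted mean of the $\sigma_{jk}$, and let $\mathsf v$ be their weighted variance divided by $\bar\sigma^2$.

**Theorem 4.3.** *We have $1<\kappa<1.0012$. Under (A) and (B),*
$$\kappa\le\frac{R(\tau_\star)}{C_\star}<\sqrt2,\qquad\frac{R(\tau_\star)}{C_\star}\le1.0012+0.76\,\mathsf v.$$
*The ratio equals $\kappa$ if and only if $\mathsf v=0$, as is always the case for two atoms. Its supremum over problems with $d=1$ and $J=3$ is $\sqrt2$.*

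*Proof.* Independent variables with distribution functions $F_1,F_2$ have mean absolute difference $\int(F_1+F_2-2F_1F_2)$. Applying this three times, and using $\frac12\mathbb E|Z-Z'|=\pi^{-1/2}$, gives
$$r(1,t)=\frac1{\sqrt\pi}+\int\big(\Lambda(z/t)-\Phi(z)\big)^2dz.\tag{4}$$
No logistic law is Gaussian, so $\kappa>1$.

For the upper bound take $t_0=1/1.702$. Haley's inequality [Hal52; see also Cam94] states that $|\Lambda(1.702z)-\Phi(z)|<0.01$ for all $z$. For $z\ge3$, both $1-\Lambda(1.702z)$ and $1-\Phi(z)\le\frac12e^{-z^2/2}$ are at most $e^{-1.702z}$. The integral in (4) is therefore at most
$$6\cdot10^{-4}+2\int_3^\infty e^{-3.404z}dz<6.3\cdot10^{-4},$$
and $\kappa\le\sqrt\pi\,r(1,t_0)<1.0012$.

By homogeneity, $r(\sigma,\tau)=\sigma\,r(1,\tau/\sigma)\ge\kappa\sigma/\sqrt\pi$, with equality only for $\tau=t_\star\sigma$. Summing gives the lower bound on the ratio and its equality case. The strict upper bound is $R(\tau_\star)<R(0)$.

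The second derivative of $z\mapsto\mathbb E|z-\tau\mathsf L|$ is $2\Lambda'(z/\tau)/\tau\le1/(2\tau)$. Hence $\partial_\sigma^2r\le1/(2\tau)$. Expanding around $\bar\sigma$, the weighted mean of the $r(\sigma_{jk},t_0\bar\sigma)$ is at most $\bar\sigma\,(r(1,t_0)+\mathsf v/(4t_0))$. Since $\sqrt\pi/(4t_0)<0.76$, this proves the bound involving $\mathsf v$.

Finally, let $P$ be uniform on $[0,1]$, with atoms $(0,1,1+\alpha)$ and weights $(\alpha^6,\frac12-\alpha^6,\frac12)$. Example 3.2 gives $a_{12}=1$, $a_{23}=\alpha$, $\sigma_{12}\le\sqrt2\,\alpha^3$ and $\sigma_{23}=\alpha/\sqrt2$. So $C_\star=\alpha^2/\sqrt{2\pi}+O(\alpha^3)$. Apply the first bound of (3) to the first face and the second bound to the second. For $\alpha<2\log2-1$ this gives $R(\tau)\ge\alpha^2/\sqrt\pi$ for all $\tau$. The ratio tends to $\sqrt2$ as $\alpha\to0$. ∎

The logistic shape therefore costs very little. The substantial loss arises when a single $\varepsilon$ must serve faces with different levels of uncertainty.

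### 4.3 Efficient estimators

For $I\subset\{1,\dots,n\}$, let $\hat\psi^I$ be the unregularized potential computed from $(X_i,Y_i)_{i\in I}$. Draw independent uniform subsets $I_1,\dots,I_B$ of size $b$, and set
$$\hat T_{b,B}=\frac1B\sum_{\beta=1}^BT_{\hat\psi^{I_\beta}}.$$
For $B=\infty$, average over all subsets of size $b$. Like the entropic map, this estimator is the gradient of a convex function.

**Theorem 4.4.** *Assume (A) and (B), fix $B\in\{1,2,\dots,\infty\}$, and let $b/n\to\lambda\in(0,1]$. Then*
$$\operatorname{Risk}(\hat T_{b,B})=\Big(\sqrt{2/\lambda}-\big(1-\tfrac1B\big)\sqrt{1/\lambda-1}\Big)\,C_\star.$$
*For $\lambda=\frac12$ this equals $(1+1/B)\,C_\star$. In particular, $\hat T_{\lfloor n/2\rfloor,\infty}$ is efficient.*

*Proof.* Let $I,I'$ be independent uniform subsets of size $b$. Each batch is itself an i.i.d. sample. Proposition 3.3 thus supplies the moment bound required by Proposition 3.4, and gives
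$$\sqrt n(\hat\psi^I-\psi^*)=\frac{\sqrt n}b\sum_{i\in I}\zeta_i+o_{\mathbb P}(1),$$
and likewise for $I'$. Moreover, $|I\cap I'|/n\to\lambda^2$ in probability. Conditioning on $I,I'$ and applying the central limit theorem, we obtain a centered Gaussian limit $(U,U')$. Each component has covariance $\Gamma/\lambda$, and the cross-covariance is $\Gamma$. Hence
$$\mathbb EN(U)=\sqrt{2/\lambda}\;C_\star,\qquad\tfrac12\,\mathbb EN(U-U')=\sqrt{1/\lambda-1}\;C_\star,$$
and Proposition 3.4 concludes. ∎

The factor does not depend on $(P,Q)$. Asymptotically, three half-size batches already beat the exact solution on the full data, because $4/3<\sqrt2$. With $B=\infty$, every fraction $\lambda\in(1/9,1)$ does so.

Since the efficient estimator needs no tuning, we also obtain a global statement, proved in Appendix C.

**Corollary 4.5.** *Fix $\Omega$ and the atoms, and constants $0<p_{\min}<1/\operatorname{vol}(\Omega)<p_{\max}$, $M>0$ and $0<q_{\min}<1/J$. Let $\mathcal C$ consist of the pairs $(P,Q)$ for which $p$ is $M$-Lipschitz on $\Omega$ with values in $[p_{\min},p_{\max}]$, and all $q_j\ge q_{\min}$. Then*
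$$\sqrt n\,\inf_{\hat T}\sup_{\mathcal C}\mathbb E\|\hat T-T_0\|_P^2\to\max_{\mathcal C}C_\star,$$
*and $\hat T_{\lfloor n/2\rfloor,\infty}$ attains this limit.*

One can also work with Sinkhorn's algorithm alone. Run it at the pilot level $\eta=n^{-1/4}$, and put
$$\hat w_{jk}=\frac1{n\eta}\sum_is_j(X_i;\hat\psi_\eta,\eta)\,s_k(X_i;\hat\psi_\eta,\eta).$$
Form $\hat\Gamma$ from $(\hat w,\hat q)$ as $\Gamma$ is formed from $(w,q)$, resetting it to zero if its trace exceeds $\log n$. Form $\hat R$ from $\hat w$ and $\hat\Gamma$, and let $\hat\tau\ge0$ minimize it. We may also replace the Gumbel noise in (1) by Gaussian noise with the estimated covariance:
$$\hat T^{\rm G}=\mathbb E_\xi\,T_{\hat\psi_\varepsilon+\xi/\sqrt n},\qquad\xi\sim\mathcal N(0,\hat\Gamma),\quad\varepsilon=n^{-1/2}.$$

**Proposition 4.6.** *Under (A) and (B), $\operatorname{Risk}(\hat T_{\hat\tau/\sqrt n})=R(\tau_\star)$ and $\operatorname{Risk}(\hat T^{\rm G})=C_\star$.*

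The proof is in Appendix D.

## 5 Conclusion

Entropic regularization and minibatching are usually adopted to save computation. In the semi-discrete problem with squared loss, each also improves the asymptotic risk of exact empirical transport when used at the right scale, and half-size minibatches are optimal. Our analysis keeps the atoms fixed and does not quantify the speed of convergence to the limiting constants. It leaves open whether the factor $\sqrt2$ persists when the number of atoms grows, or for discontinuous maps onto non-atomic targets.

## A Perturbation of Laguerre cells

In this appendix $(\mu,\nu)\in\mathcal U_\delta$ with $\delta$ small. The symbol $o(\cdot)$ refers to the limit $\delta+|\psi-\psi_0|+|\psi'-\psi_0|\to0$.

**Lemma A.1.** *For $j\ne k$ and all $\psi,\psi'$, we have $\mu(L_j(\psi)\cap L_k(\psi'))\le C|\psi-\psi'|$. Moreover,*
$$\mu(L_j(\psi)\cap L_k(\psi'))=(w_{jk}+o(1))\,\big(\partial_{jk}(\psi'-\psi)\big)_+.$$

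*Proof.* Let $\Pi_t=\{x:\langle x,y_j-y_k\rangle=t\}$. Let $E$ be the set cut out by those inequalities defining $L_j(\psi)$ and $L_k(\psi')$ that involve an index $l\notin\{j,k\}$. The two remaining inequalities say that $x\in\Pi_t$ for some $t\in(\partial_{jk}\psi,\partial_{jk}\psi')$. The mass in question is therefore the integral over this interval of
$$A(t)=\frac1{|y_j-y_k|}\int_{\Pi_t\cap E}\frac{d\mu}{dx}\,d\mathcal H^{d-1}.$$
As $A\le C$, the first claim follows.

For the second, translate $\Pi_t$ orthogonally onto $\Pi=\{g_j=g_k\}$. In the stated limit, the integrand, including the indicator of $E$, converges to $p(z)\mathbf 1_{F_{jk}}(z)$ at every $z\in\Pi\setminus\partial\Omega$ such that $g_l(z)\ne g_j(z)$ for all $l\notin\{j,k\}$.

The excluded points are $\mathcal H^{d-1}$-null. Indeed, $\Pi$ separates two cells of positive mass, so it meets the interior of $\Omega$, and $\Pi\cap\partial\Omega$ is the relative boundary of a convex set. If $g_l=g_j$ on a non-null subset of $\Pi$, then $g_j,g_k,g_l$ agree on all of $\Pi$. One of these three affine functions is then a convex combination of the other two, so its cell is empty, contradicting (B).

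Dominated convergence along arbitrary sequences now gives $A(t)\to w_{jk}$ uniformly on the interval. ∎

**Lemma A.2.**

*(a) For all $\psi,\psi'$, $\ \|T_\psi-T_{\psi'}\|_\mu^2+|m_\mu(\psi)-m_\mu(\psi')|\le C(|\psi-\psi'|\wedge1)$.*

*(b) With $v=\psi'-\psi$,*
$$\|T_\psi-T_{\psi'}\|_\mu^2=N(v)+o(|v|),\qquad m_\mu(\psi')-m_\mu(\psi)=-Hv+o(|v|).$$

*(c) $H$ is positive definite on $\mathbf 1^\perp$, and $\psi^*\to\psi_0$ as $\delta\to0$. For $\psi\in\mathbf 1^\perp$,*
$$|m_\mu(\psi)-\nu|\ge c\,(|\psi-\psi^*|\wedge1).$$

*(d) For $\psi\in\mathbf 1^\perp$ and $\varepsilon\ge0$,*
$$\|T_{\psi,\varepsilon}-T_{\psi^*}\|_\mu^2\ge c\,\big((|\psi-\psi^*|+\varepsilon)\wedge1\big).$$

*Proof.* Put $M_{jk}=\mu(L_j(\psi)\cap L_k(\psi'))$. The squared distance equals $\sum_{j\ne k}|y_j-y_k|^2M_{jk}$, and the mass of cell $j$ changes by $\sum_{k\ne j}(M_{kj}-M_{jk})$. So (a) and (b) follow from Lemma A.1.

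(c) Suppose the indices split into two nonempty groups with $w_{jk}=0$ between them. The corresponding faces are convex and $\mathcal H^{d-1}$-null, so they are empty or of dimension at most $d-2$. Removing them leaves the interior of $\Omega$ connected. But the remainder splits into two nonempty, disjoint, relatively closed sets, according to the group in which $\max_lg_l$ is attained. This contradiction shows that the graph $\{w_{jk}>0\}$ is connected, which is the claim about $H$.

The map $-m_\mu$ is the gradient of the convex function $\psi\mapsto\int\max_j(\langle x,y_j\rangle-\psi_j)\,d\mu$. For a unit vector $v\in\mathbf 1^\perp$, the function $t\mapsto\langle v,q-m_P(\psi_0+tv)\rangle$ is therefore nondecreasing. By (b) it is at least $ct$ for small $t$, uniformly in $v$. This proves the inequality for the pair $(P,Q)$. Since $|m_P(\psi^*)-q|\le C\delta$, it follows that $\psi^*\to\psi_0$. The same argument now applies at $\psi^*$, uniformly for small $\delta$.

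(d) Choose a face with $w_{jk}>0$, and a point $z$ on it, interior to $\Omega$, where only $g_j$ and $g_k$ are maximal. There is $t_1>0$ such that, for small $\delta$, the map $T_{\psi^*}$ takes only the values $y_j,y_k$ on the ball of radius $3t_1$ about $z$, this ball lies in $\Omega$, and the separating hyperplane passes within $t_1$ of $z$. Let $\mathbf n$ be its unit normal. For $t\le t_1$, there is a set of points $x$, of volume at least $ct$, such that $x$ and $x-t\mathbf n$ lie in the ball on opposite sides of the hyperplane.

For $\varepsilon>0$, the Jacobian of $T_{\psi,\varepsilon}$ is $\varepsilon^{-1}$ times a covariance matrix of the atoms, so this map is $(C/\varepsilon)$-Lipschitz. Take $t=c'(\varepsilon\wedge1)$ with $c'$ small. Between $x$ and $x-t\mathbf n$, the map $T_{\psi,\varepsilon}$ changes by at most $|y_j-y_k|/2$, while $T_{\psi^*}$ changes by $|y_j-y_k|$. The error at one of the two points is thus at least $|y_j-y_k|/4$. Integrating gives
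$$\|T_{\psi,\varepsilon}-T_{\psi^*}\|_\mu^2\ge c\,(\varepsilon\wedge1).$$
Also $\|T_{\psi,\varepsilon}-T_\psi\|_\mu^2\le C(\varepsilon\wedge1)$ by (1) and (a). Combining these two bounds with (c),
$$|\psi-\psi^*|\wedge1\le C\mu(T_\psi\ne T_{\psi^*})\le C\|T_\psi-T_{\psi^*}\|_\mu^2\le C\|T_{\psi,\varepsilon}-T_{\psi^*}\|_\mu^2.\qquad∎$$

## B Proof of Proposition 3.3

**Moment bound.** Let $\Delta_n=|\hat q-\nu|+\sup_A|P_n(A)-\mu(A)|$, where $A$ ranges over intersections of at most $J$ open or closed half-spaces. This is a VC class, so $\mathbb E\Delta_n^2\le C/n$ [vdVW96, Theorems 2.6.4 and 2.14.1].

Suppose all atoms are observed. For $\varepsilon>0$, optimality gives $\hat q_j=\mathbb E_GP_n(L_j(\hat\psi_\varepsilon-\varepsilon G))$. For $\varepsilon=0$, it places $\hat q_j$ between the $P_n$-masses of the cell $L_j(\hat\psi_0)$ and of the same cell with weak inequalities. In both cases Lemma A.2(a) yields $|m_\mu(\hat\psi_\varepsilon)-\nu|\le C(\Delta_n+\varepsilon)$. By Lemma A.2(c),
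$$|\hat\psi_\varepsilon-\psi^*|\wedge1\le C(\Delta_n+\varepsilon)\qquad\text{for all }\varepsilon\ge0.\tag{5}$$
If an atom is unobserved then $\Delta_n\ge c$, and (5) still holds. The moment bound follows.

**Expansion.** Write
$$n\big[\mathcal K_0(\psi^*+u/\sqrt n)-\mathcal K_0(\psi^*)\big]=D_n(u)-\langle u,HW_n\rangle,\qquad D_n(u)=\sum_id_i(u).$$
Here $d_i(u)$ is the maximum over $j$ of $\langle X_i,y_j\rangle-\psi_j^*-u_j/\sqrt n$, minus the value of this expression at the index of $T_{\psi^*}(X_i)$. It is convex in $u$ and lies in $[0,2|u|/\sqrt n]$. It vanishes unless the label of $X_i$ changes, which has probability at most $C|u|/\sqrt n$. Hence $\operatorname{Var}D_n(u)\le C|u|^3/\sqrt n$. By Lemma A.2,
$$\mathbb ED_n(u)=\sqrt n\int_0^1\big\langle u,\nu-m_\mu(\psi^*+tu/\sqrt n)\big\rangle\,dt$$
is at most $C|u|^2$ and tends to $\frac12u^\top Hu$. So $D_n(u)\to\frac12u^\top Hu$ in probability. For convex functions, pointwise convergence in probability implies uniform convergence on compact sets in probability [HP93].

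We next average over $G$. A nonnegative convex function on a cube is bounded by the sum of its values at the vertices, so $\mathbb E\sup_{|u|\le t}D_n(u)\le Ct^2$. Therefore
$$\mathbb E\sup_{|u|\le K,\ 0\le\tau\le K}\mathbb E_G\big[D_n(u-\tau G)\mathbf 1_{|G|>K'}\big]\le CK^2\,\mathbb E\big[(1+|G|)^2\mathbf 1_{|G|>K'}\big],$$
which tends to zero as $K'\to\infty$, uniformly in $n$. By (1) and $\mathbb EG=0$, we conclude that
$$n\,\mathcal K_{\tau/\sqrt n}(\psi^*+u/\sqrt n)=\tfrac12(u-W_n)^\top H(u-W_n)+c_n(\tau)+o_{\mathbb P}(1),$$
uniformly for bounded $u$ and $\tau$, where $c_n(\tau)$ does not depend on $u$.

Both $W_n$ and $\sqrt n\,\varepsilon_n$ are tight, so we may take $\tau=\sqrt n\,\varepsilon_n$. Fix $t>0$. With probability tending to one, the left side is larger everywhere on the sphere $\{u\in\mathbf 1^\perp:|u-W_n|=t\}$ than at its center. By convexity, all its minimizers in $\mathbf 1^\perp$ then lie inside this sphere. ∎

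## C The minimax constants

### Proof of Theorem 4.1

If $\operatorname{Risk}(\hat T)=\ell$, a diagonal argument shows that the limit superior in $n$ of the rescaled worst-case risk over $\mathcal U_\delta$ tends to $\ell$ as $\delta\downarrow0$. The three upper bounds thus follow from Theorems 3.1 and 4.4. We prove the lower bounds together.

**Step 1: a local model.** Let $\mathbb B_K$ be the centered ball of radius $K$ in $\mathbf 1^\perp$. Let $f_n(x)$ be the vector $(s_j(x;\psi_0,1/\log n))_j$ minus its $P$-mean. It is smooth and bounded, takes values in $\mathbf 1^\perp$, and converges almost everywhere to $e(T_0(x))-q$. For $\theta\in\mathbb B_K$, put $h=(2\Sigma)^+H\theta$ and define
$$\frac{d\mu_\theta}{dP}(x)=1+\frac{\langle h,f_n(x)\rangle}{\sqrt n},\qquad\frac{d\nu_\theta}{dQ}(y)=1-\frac{\langle h,e(y)-q\rangle}{\sqrt n}.$$
For fixed $K$ and $\delta$, these pairs lie in $\mathcal U_\delta$ for large $n$. Uniformly in $\theta$,
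$$\sqrt n\,\big(m_{\mu_\theta}(\psi_0)-\nu_\theta\big)=2\Sigma h+o(1)=H\theta+o(1).$$
Let $\psi^\theta$ be the potential of the pair, and $T^\theta$ its optimal map. Lemma A.2(c) gives $|\psi^\theta-\psi_0|=O(n^{-1/2})$, and then Lemma A.2(b) gives
$$\sqrt n\,(\psi^\theta-\psi_0)\to\theta\quad\text{uniformly on }\mathbb B_K.\tag{6}$$

**Step 2: the likelihood.** Under $(P,Q)$,
$$\tilde W_n:=n^{-1/2}H^+\sum_i\big(f_n(X_i)-e(Y_i)+q\big)\Rightarrow W.$$
The scores are bounded. A second-order Taylor expansion and the law of large numbers show that the log-likelihood ratio of $(\mu_\theta,\nu_\theta)$ against $(P,Q)$ is
$$\langle h,H\tilde W_n\rangle-h^\top\Sigma h+o_{\mathbb P}(1)=\theta^\top\Gamma^+\tilde W_n-\tfrac12\theta^\top\Gamma^+\theta+o_{\mathbb P}(1),$$
uniformly on $\mathbb B_K$. We used $\Gamma^+=H(2\Sigma)^+H$. Let $\gamma$ be the density of $W$ on $\mathbf 1^\perp$. The likelihood ratio is then at least $e^{-\rho_n}\gamma(\theta-\tilde W_n)/\gamma(\tilde W_n)$, where $\rho_n\ge0$ does not depend on $\theta$ and tends to zero in probability.

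**Step 3: averaging.** Fix $K_0<K$. Let $V$ have the law of $W$ conditioned on $|W|\le K_0$, and define
$$\beta_n=\inf_{z\in\mathbb B_{K-K_0}}\ \inf_{S\in\mathcal S}\ \sqrt n\,\mathbb E_V\|S-T^{z+V}\|_P^2.$$
This sequence is bounded, as the choice $S=T_0$ shows.

Bound the worst-case risk of an estimator from below by its average over $\theta\in\mathbb B_K$, and change measure to $(P,Q)$. Keep only the event $|\tilde W_n|\le K-K_0$ and the parameters with $|\theta-\tilde W_n|\le K_0$. Since $d\mu_\theta/dP\to1$ uniformly, the rescaled worst-case risk is at least
$$(1-o(1))\ \frac{\mathbb P(|W|\le K_0)\,\beta_n}{\operatorname{vol}(\mathbb B_K)}\ \mathbb E\bigg[\frac{e^{-\rho_n}\mathbf 1\{|\tilde W_n|\le K-K_0\}}{\gamma(\tilde W_n)}\bigg].$$
The expectation tends to $\operatorname{vol}(\mathbb B_{K-K_0})$. For every $\delta$, the lower limit of the rescaled minimax risk is therefore at least
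$$(1-K_0/K)^{J-1}\ \mathbb P(|W|\le K_0)\ \liminf_n\beta_n.\tag{7}$$
We bound $\liminf\beta_n$ independently of $K$, then let $K\to\infty$, and finally let $K_0\to\infty$.

**Step 4: arbitrary maps.** For $\mathcal S_{\rm all}$, the inner infimum is a variance. With $V'$ an independent copy of $V$, it equals $\frac12\sqrt n\,\mathbb E\|T^{z+V}-T^{z+V'}\|_P^2$. By (6) and Lemma A.2(b), this tends to $\frac12\mathbb EN(V-V')$, uniformly in $z$. As $K_0\to\infty$, that quantity tends to $\frac12\mathbb EN(\sqrt2\,W)=C_\star$.

**Step 5: entropic and unregularized maps.** For $\mathcal S_{\rm ent}$, take near-minimizers $(z_n,\psi_n,\varepsilon_n)$, with $\psi_n\in\mathbf 1^\perp$, along a subsequence realizing $\liminf\beta_n$. By Lemma A.2(d) and (6), both $\sqrt n(\psi_n-\psi_0)$ and $\sqrt n\,\varepsilon_n$ are bounded. Along a further subsequence they converge to some $u$ and $\tau$, and $z_n\to z$. By (1), the identity (2), Lemma A.2(a,b) and dominated convergence,
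$$\liminf_n\beta_n=\sum_{j<k}a_{jk}\Big(\mathbb E\big|\partial_{jk}(u-z)-\partial_{jk}V-\tau\mathsf L\big|-\tau\Big).$$
The variable $\partial_{jk}V+\tau\mathsf L$ is symmetric, so each term is smallest when $\partial_{jk}(u-z)=0$. Replacing $V$ by $W$ then changes the sum by at most a constant times the $1$-Wasserstein distance between their laws. That distance does not depend on $\tau$, and vanishes as $K_0\to\infty$. Thus (7) gives the lower bound $\min R$.

For $\mathcal S_{\rm OT}$ the same argument applies with $\tau=0$, and gives $R(0)=\sqrt2\,C_\star$. ∎

### Proof of Proposition 4.2

By Lemma A.1, parts (a) and (b) of Lemma A.2 hold for the $L^1$ distance, with $N$ replaced by $N_1(v)=\sum_{j<k}|y_j-y_k|\,w_{jk}|\partial_{jk}v|$. Proposition 3.3 then shows that the rescaled risk of $\hat T_0$ tends to $\mathbb EN_1(W)$, which is the stated constant.

For the lower bound, Steps 1–3 are unchanged. By the symmetry of $V$ and the triangle inequality, every map $S$ satisfies
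$$\sqrt n\,\mathbb E\|S-T^{z+V}\|_{L^1(P)}\ge\tfrac12\sqrt n\,\mathbb E\|T^{z+V}-T^{z-V}\|_{L^1(P)}\to\mathbb EN_1(V),$$
uniformly in $z$. Now apply (7). ∎

### Proof of Corollary 4.5

The class $\mathcal C$ is compact for uniform convergence of densities and weights. Applying Lemma A.1 at a pair and at a nearby pair shows that $w_{jk}$ is continuous on $\mathcal C$. So is $C_\star$, because the kernel of $H$ does not vary.

Every sequence in $\mathcal C$ has a convergent subsequence, so Theorem 4.4 gives the upper bound.

For the lower bound, consider a pair at which all constraints defining $\mathcal C$ are strict. The Lipschitz constant of $f_n$ is $O(\log n)$, so the model of Step 1 lies in $\mathcal C$ for large $n$. The lower limit of the rescaled minimax risk is thus at least the value of $C_\star$ at this pair. Such pairs are dense in $\mathcal C$, as one sees by mixing with the uniform density and the uniform weights. ∎

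## D Proof of Proposition 4.6

Work along a converging sequence. Let $\hat w_{jk}(u)$ be defined like $\hat w_{jk}$, with $\psi=\psi^*+\eta u$ in place of $\hat\psi_\eta$. For fixed $u$, Lemma A.1 and dominated convergence give
$$\mathbb E\hat w_{jk}(u)=\eta^{-1}\,\mathbb E_{G,G'}\,\mu\big(L_j(\psi-\eta G)\cap L_k(\psi-\eta G')\big)\to w_{jk}\,\mathbb E(\mathsf L-\mathsf L')_+=w_{jk}.$$
Since $0\le s_js_k\le1$, the variance is $O(1/(n\eta))$.

By (5), $|\hat\psi_\eta-\psi^*|\le C\eta$ outside the event $\{\Delta_n>\eta\}$, which has probability $O(n^{-1/2})$. Moving $u$ by at most $t$ multiplies $\hat w_{jk}(u)$ by a factor in $[e^{-4t},e^{4t}]$. Chebyshev's inequality on a finite net of $\{|u|\le C\}$ therefore gives, for every fixed $t>0$,
$$\mathbb P\big(|\hat w-w|+|\hat q-q|>t\big)=O(n^{-1/2}).$$
It follows that $\hat\Gamma\to\Gamma$ in probability. Because $\operatorname{tr}\hat\Gamma\le\log n$, it also follows that $\mathbb E\operatorname{tr}\hat\Gamma=O(1)$.

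The convex functions $\hat R$ converge in probability to $R$, whose minimizer is unique, so $\hat\tau\to\tau_\star$ in probability. Each $r(\sigma,\cdot)$ increases on $[t_\star\sigma,\infty)$, so $\hat\tau^2\le C\operatorname{tr}\hat\Gamma$. Theorem 3.1 now gives the first claim.

For the second, apply Proposition 3.4 to $\Psi=\hat\psi_\varepsilon+\xi/\sqrt n$. The moment condition follows from Proposition 3.3 and the bound on $\mathbb E\operatorname{tr}\hat\Gamma$. The limit is $(U,U')=(W+W',W+W'')$, with $W,W',W''$ independent $\mathcal N(0,\Gamma)$ vectors. Both $U$ and $U-U'$ have the law of $\sqrt2\,W$, so $\operatorname{Risk}(\hat T^{\rm G})=2C_\star-C_\star=C_\star$. ∎
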